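\documentclass[12pt, onecolumn, draftcls]{IEEEtran}
\usepackage{amsmath, amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newcommand{\E}{\mathbf{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}

\begin{document}

\title{On the Minimax Robustness of Likelihood Ratio Tests for Stationary Gaussian Signals: An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Detection of a stationary Gaussian signal of uncertain spectrum in white Gaussian noise is considered. Zhang and Poor showed that when the uncertainty set has a dominated element, the likelihood ratio tests matched to that element attain the minimax Neyman-Pearson error exponent. A short, self-contained proof of their theorem is given. It rests on a determinant inequality that holds at every sample size and takes the place of the asymptotic theory of products and inverses of Toeplitz matrices. Neither a minimax theorem nor Szeg\H{o}'s limit theorem is used. The spectra need only be integrable, and the resulting bound on the miss probability is uniform over the uncertainty set.
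\end{abstract}

\section{Introduction}
\label{sec:intro}

Suppose that an observed real vector $\underline{Y} = [Y_0, \ldots, Y_{N-1}]^T$ obeys one of the hypotheses
\begin{equation}
\mathcal{H}_0:\; Y_n = Z_n, \qquad\qquad \mathcal{H}_1:\; Y_n = S_n + Z_n .
\end{equation}
Here $\{Z_n\}$ is white Gaussian noise of variance $\sigma^2 > 0$, and $\{S_n\}$ is an independent, zero-mean, stationary Gaussian signal. All that is known of its power spectral density (PSD) $\phi$ is that it lies in a set $\mathcal{U}$. A PSD is any even, nonnegative, integrable function on $[-\pi, \pi]$, and PSDs that agree almost everywhere are identified. We abbreviate
\[
\av{g} = \frac{1}{2\pi}\int_{-\pi}^{\pi} g(\omega)\, d\omega .
\]

Fix $0 < \alpha < 1$. Let $\Delta_\alpha$ consist of the sequences $\underline{\delta} = (\delta_1, \delta_2, \ldots)$ of possibly randomized detectors whose false alarm probabilities are at most $\alpha$. Write $\beta_N(\underline{\delta}, \phi)$ for the miss probability of $\delta_N$ when the signal PSD is $\phi$. The quantity of interest is the minimax robust error exponent
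\begin{equation}
\label{eqn:MR}
\Gamma_{\mathrm{MR}} = \max_{\underline{\delta} \in \Delta_\alpha}\, \inf_{\phi \in \mathcal{U}}\, \lim_{N \to \infty} -\frac{1}{N} \log \beta_N(\underline{\delta}, \phi).
\end{equation}
For a general detector sequence the limit need not exist. It may be read as either a lower or an upper limit, and our bounds cover both readings. The benchmark for (\ref{eqn:MR}) is the exponent of the likelihood ratio test (LRT) for a known PSD,
\begin{equation}
\Gamma(\phi) = \frac{1}{2}\av{\log\left(1 + \frac{\phi}{\sigma^2}\right) - \frac{\phi}{\sigma^2 + \phi}} .
\end{equation}

Saddle points in robust detection are traditionally obtained from convexity of the uncertainty set; see, {\it e.g.}, \cite{kassam85, verdu84}. Zhang and Poor \cite{zhang11} found that for (\ref{eqn:MR}) a dominance condition suffices instead. Their proof passes to finite Gaussian mixtures, and uses the Karush-Kuhn-Tucker conditions and a saddle point theorem of \cite{verdu84}. The simplest earlier treatment that we know of is due to Burnashev \cite{burnashev21} (see also \cite{burnashev22}). Working with general covariance matrices, he replaced the game by a change of measure, which shows that the matched LRT is robust when a certain ratio of determinants is at most $e^{o(N)}$. Stationary signals are treated there as a corollary.

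On either route, one must still deduce from a condition on two PSDs an estimate for a determinant built from two noncommuting Toeplitz matrices. In \cite{zhang11} this step is delegated to the asymptotic theory of Toeplitz products and inverses \cite{gray06}, which proceeds through circulant approximation. In this paper we keep Burnashev's change of measure and show that this theory can be dispensed with. The result proved is Theorem 1 of \cite{zhang11}, in the following form.

\begin{thm}
\label{thm:main}
Let $\mathcal{U}$ be any set of PSDs, and let $0 < \alpha < 1$. Suppose that $\phi^\ast \in \mathcal{U}$ satisfies the dominance condition
\begin{equation}
\label{eqn:dom}
d(\phi^\ast, \phi) := \av{\log\left(1 + \frac{\phi^\ast(\phi - \phi^\ast)}{(\sigma^2 + \phi^\ast)^2}\right)} \geq 0 \quad \mbox{for all } \phi \in \mathcal{U},
\end{equation}
and let $\underline{\delta}^\ast$ be the sequence of LRTs matched to $\phi^\ast$ with false alarm probability $\alpha$. Then
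\begin{align}
\label{eqn:direct}
\liminf_{N \to \infty} -\frac{1}{N} \log \sup_{\phi \in \mathcal{U}} \beta_N(\underline{\delta}^\ast, \phi) &\geq \Gamma(\phi^\ast),\\
\label{eqn:converse}
\limsup_{N \to \infty} -\frac{1}{N} \log \beta_N(\underline{\delta}, \phi^\ast) &\leq \Gamma(\phi^\ast) \quad \mbox{for all } \underline{\delta} \in \Delta_\alpha .
\end{align}
In particular, $(\underline{\delta}^\ast, \phi^\ast)$ is a saddle point of (\ref{eqn:MR}), and $\underline{\delta}^\ast$ attains $\Gamma_{\mathrm{MR}} = \Gamma(\phi^\ast)$. No other element of $\mathcal{U}$ satisfies the dominance condition.
\end{thm}

{\it Scope of the statement:}
\begin{itemize}
\item The PSDs may be unbounded or discontinuous, and may vanish on sets of positive measure. Equality is allowed in (\ref{eqn:dom}).
\item The supremum in (\ref{eqn:direct}) is taken before the limit, so the unfavorable PSD may change with $N$. This is more than (\ref{eqn:MR}) requires.
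\end{itemize}

The proof runs as follows. The matched LRT compares a quadratic form with a threshold, so Markov's inequality bounds its miss probability in terms of a determinant. In Section \ref{sec:pairing} we pair a random eigenvalue $\Lambda$ of the covariance matrix of $\phi^\ast$ with a random frequency $W$. We then bound the logarithm of the determinant from below by a scalar expectation, in which the unknown PSD appears only as the number $\phi(W)$. No limit involving $\phi$ remains to be taken. In Section \ref{sec:asymptotic} we show, from Parseval's identity, that $\Lambda$ is close to $\phi^\ast(W)$. Section \ref{sec:proof} combines the two facts.

Several of the tools have precedents. The weights that define the pairing are those in the usual proof of the Berezin-Lieb inequalities \cite{berezin72, lieb73}, which are a known route to Szeg\H{o}-type theorems (see, {\it e.g.}, \cite{camper24}). Squared overlaps are also read as a joint distribution in \cite{nussbaum09}. Lemma \ref{lem:det} is a relative of these inequalities and of the Golden-Thompson inequality \cite{forrester14}. Comparing the square of a compression with the compression of a square, as in Lemma \ref{lem:close}, is a classical device (see, {\it e.g.}, \cite{laptev96}). Finally, (\ref{eqn:converse}) follows by the standard argument for the strong converse to Stein's lemma. None of the cited results is assumed below.

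\section{A Pairing of Eigenvalues with Frequencies}
\label{sec:pairing}

Dividing the observations by $\sigma$, we may take $\sigma^2 = 1$. Write $f = \phi^\ast$. We assume $f \neq 0$, and leave the trivial case $f = 0$ to Section \ref{sec:proof}. Dependence on $N$ is mostly suppressed.

For an even, real, integrable $g$, let $T(g)$ be the real symmetric $N \times N$ matrix with entries $\av{g\, e^{i(n-m)\omega}}$, $0 \leq m, n < N$. With $\hat{x}(\omega) = \sum_n x_n e^{in\omega}$ for $x \in \mathbb{R}^N$, we have
\begin{equation}
\label{eqn:form}
x^T T(g) x = \av{g\, |\hat{x}|^2}.
\end{equation}
Hence $T(1) = I$, and $g \leq h$ implies $T(g) \preceq T(h)$ in the positive semidefinite order. Also $T(f)$ is positive definite, because $\hat{x}$ has finitely many zeros when $x \neq 0$. We shall use two basic properties of the order: inversion reverses it on positive definite matrices, and $A \preceq A'$ implies $\tr (AC) \leq \tr (A'C)$ when $C \succeq 0$.

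Let $u_1, \ldots, u_N$ be real orthonormal eigenvectors of $T(f)$, with eigenvalues $\lambda_1, \ldots, \lambda_N > 0$. Orthonormality gives $\av{|\hat{u}_j|^2} = 1$ for each $j$, and $\sum_j |\hat{u}_j(\omega)|^2 = N$ for each $\omega$.

\begin{defn}
Let $(J, W)$ be a random element of $\{1, \ldots, N\} \times [-\pi, \pi]$ with
\[
\Pr[J = j,\; W \in d\omega] = \frac{|\hat{u}_j(\omega)|^2}{2\pi N}\, d\omega ,
\]
and put $\Lambda = \lambda_J$ and $F = f(W)$.
\end{defn}

Both $J$ and $W$ are uniformly distributed. In particular, the law of $F$ does not depend on $N$. Computing the trace in the basis $\{u_j\}$ and using (\ref{eqn:form}), we obtain, for any real function $a$ on $(0, \infty)$,
\begin{equation}
\label{eqn:trace}
\frac{1}{N} \tr\left[a(T(f))\, T(g)\right] = \E\left[a(\Lambda)\, g(W)\right].
\end{equation}

The matrix of the matched LRT is
\[
B = I - (I + T(f))^{-1} = b(T(f)), \quad \mbox{where } b(x) = \frac{x}{1 + x} .
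\]
Its eigenvalues lie in $(0, 1)$. The following inequality is the main step of the proof.

\begin{lem}
\label{lem:det}
For every $N$ and every even, nonnegative, integrable $g$,
\begin{equation}
\frac{1}{N} \log\det\left(I + B\, T(g)\right) \geq \E \log\left(1 + b(\Lambda)\, g(W)\right).
\end{equation}
\end{lem}
{\it Proof:} We build up $g$ one level at a time. For $t \geq 0$, let
\[
M_t = B^{-1} + T(\min\{g, t\}) = B^{-1} + \int_0^t T(\mathbf{1}_{\{g > s\}})\, ds .
\]
This Lipschitz path of positive definite matrices starts at $B^{-1}$ and tends to $B^{-1} + T(g)$. It satisfies $M_t \preceq B^{-1} + tI$, so $M_t^{-1} \succeq B(I + tB)^{-1}$. Integrating the derivative of $\log\det M_t$, and then using (\ref{eqn:trace}) and Tonelli's theorem, we get
\begin{align*}
\log\det\left(I + B\, T(g)\right) &= \int_0^\infty \tr\left[M_t^{-1}\, T(\mathbf{1}_{\{g > t\}})\right] dt\\
&\geq \int_0^\infty \tr\left[B(I + tB)^{-1}\, T(\mathbf{1}_{\{g > t\}})\right] dt
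= N\, \E \int_0^{g(W)} \frac{b(\Lambda)}{1 + t\, b(\Lambda)}\, dt .
\end{align*}
The last integral equals $\log(1 + b(\Lambda) g(W))$. $\Box$

\section{Asymptotic Behavior of the Pairing and of the Matched Test}
\label{sec:asymptotic}

This section involves only the single PSD $f$. We first show that $\Lambda$ is close to $F$, both in difference and in ratio. Write $\log^+ x = \log\max\{1, x\}$.

\begin{lem}
\label{lem:close}
Both $\epsilon_N = \E|\Lambda - F|$ and $\eta_N = \E\log^+(F/\Lambda)$ tend to zero as $N \to \infty$.
\end{lem}
{\it Proof:} Let $R = T(\sqrt{f})$. The entries of $Rx$ are $N$ of the Fourier coefficients of $\sqrt{f}\,\hat{x}$, so Bessel's inequality and (\ref{eqn:form}) give $R^2 \preceq T(f)$. The matrix square root is monotone,\footnote{Let $A = T(f)^{1/2}$. If $(A - R)v = \mu v$ with $v \neq 0$, then $0 \leq v^T(A^2 - R^2)v = \mu\, v^T(A + R)v$, and so $\mu \geq 0$.} so $R \preceq T(f)^{1/2}$. Let $c_k$ be the Fourier coefficients of $\sqrt{f}$. By (\ref{eqn:trace}) and Parseval's identity,
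\[
\E\sqrt{\Lambda F} = \frac{1}{N}\tr\left[T(f)^{1/2} R\right] \geq \frac{1}{N}\tr R^2 = \sum_{|k| < N}\left(1 - \frac{|k|}{N}\right)|c_k|^2 \longrightarrow \av{f}.
\]
Since $\E\Lambda = \E F = \av{f}$, the Cauchy-Schwarz inequality now yields
\[
\epsilon_N^2 \leq \E\big(\sqrt{\Lambda} - \sqrt{F}\big)^2\; \E\big(\sqrt{\Lambda} + \sqrt{F}\big)^2 = 4\av{f}^2 - 4\big(\E\sqrt{\Lambda F}\big)^2 \longrightarrow 0 .
\]

Next let $X = \log^+(F/\Lambda)$. From $\log^+ x \leq \sqrt{x}$ and (\ref{eqn:trace}),
\[
\E X^2 \leq \E[F/\Lambda] = \frac{1}{N}\tr\left[T(f)^{-1} T(f)\right] = 1 .
\]
Fix $\theta > 0$. We have $X \leq |\Lambda - F|/\theta$ outside the event $\{F > 0,\ \Lambda < \theta\}$, and on that event either $0 < F < 2\theta$ or $|\Lambda - F| > \theta$. By the Cauchy-Schwarz and Markov inequalities,
\[
\eta_N \leq \epsilon_N/\theta + \big(\Pr[0 < F < 2\theta] + \epsilon_N/\theta\big)^{1/2}.
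\]
Letting $N \to \infty$ and then $\theta \to 0$ completes the proof. $\Box$

Let $P_\phi = \mathcal{N}(0, T(1 + \phi))$ be the law of $\underline{Y}$ under the signal PSD $\phi$, and let $\E_\phi$ be the corresponding expectation. Thus $P_0$ is the law under $\mathcal{H}_0$. The likelihood ratio $L = dP_f/dP_0$ is given by
\begin{equation}
\label{eqn:llr}
2\log L = Q - \log\det(I + T(f)), \quad \mbox{where } Q = \underline{Y}^T B\, \underline{Y}.
\end{equation}
So $\delta_N^\ast$ decides $\mathcal{H}_0$ exactly when $Q \leq N\tau_N$, where $P_0[Q > N\tau_N] = \alpha$. Such a threshold exists because $Q$ has a continuous distribution.

\begin{lem}
\label{lem:null}
As $N \to \infty$, $\tau_N \to \av{b(f)}$, and $N^{-1}\log L \to -\Gamma(f)$ in $P_0$-probability.
\end{lem}
{\it Proof:} The functions $b(x)$ and $\log(1 + x)$ are $1$-Lipschitz on $[0, \infty)$. By Lemma \ref{lem:close},
\[
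\frac{\tr B}{N} = \E\, b(\Lambda) \to \av{b(f)}, \qquad \frac{\log\det(I + T(f))}{N} = \E\log(1 + \Lambda) \to \av{\log(1 + f)}.
\]
Under $P_0$, $Q$ has mean $\tr B$ and variance $2\tr B^2 \leq 2N$. Hence $Q/N \to \av{b(f)}$ in probability, by Chebyshev's inequality. The first claim follows because $0 < \alpha < 1$, and the second follows from (\ref{eqn:llr}). $\Box$

\section{Proof of Theorem \ref{thm:main}}
\label{sec:proof}

If $f = 0$, then $\Gamma(f) = 0$. In that case (\ref{eqn:direct}) holds for any detectors, and (\ref{eqn:converse}) holds because $\beta_N(\underline{\delta}, 0) \geq 1 - \alpha$. So in proving these two bounds we may keep the assumption $f \neq 0$. For any two PSDs, the integral in (\ref{eqn:dom}) can be written as
\begin{equation}
\label{eqn:dom2}
d(f, \phi) = \av{\log\frac{1 + 2f + f\phi}{(1 + f)^2}} = \av{\log\big(1 + b(f)(1 + \phi)\big)} - \av{\log(1 + f)},
\end{equation}
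and both terms on the right are finite.

{\it Achievability:} Let $\phi$ be any PSD, and put $g = 1 + \phi$. Markov's inequality and the Gaussian integral give
\begin{equation}
\label{eqn:markov}
\beta_N(\underline{\delta}^\ast, \phi) = P_\phi[Q \leq N\tau_N] \leq e^{N\tau_N/2}\, \E_\phi\, e^{-Q/2} = e^{N\tau_N/2} \det\left(I + B\, T(g)\right)^{-1/2}.
\end{equation}
Since $b(x)$ increases and $b(x)/x$ decreases, $b(F) \leq \max\{1, F/\Lambda\}\, b(\Lambda)$. Consequently
\[
\log\big(1 + b(\Lambda) g(W)\big) \geq \log\big(1 + b(F) g(W)\big) - \log^+(F/\Lambda).
\]
Take expectations, recalling that $W$ is uniform. Lemma \ref{lem:det} and (\ref{eqn:dom2}) then give
\[
\frac{1}{N}\log\det\left(I + B\, T(g)\right) \geq \av{\log(1 + f)} + d(f, \phi) - \eta_N .
\]
Substituting into (\ref{eqn:markov}), we arrive at
\begin{equation}
\label{eqn:final}
-\frac{1}{N}\log\beta_N(\underline{\delta}^\ast, \phi) \geq \Gamma(f) + \frac{1}{2}\, d(f, \phi) - \frac{1}{2}\big[\eta_N + \tau_N - \av{b(f)}\big].
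\end{equation}
The bracket does not depend on $\phi$, and it tends to zero by Lemmas \ref{lem:close} and \ref{lem:null}. Since $d(f, \phi) \geq 0$ on $\mathcal{U}$, this proves (\ref{eqn:direct}).

{\it Converse:} Let $\underline{\delta} \in \Delta_\alpha$, and let $\chi \in [0, 1]$ be the probability, given $\underline{Y}$, that $\delta_N$ decides $\mathcal{H}_0$. Then $\E_0 \chi \geq 1 - \alpha$. For any $\gamma > \Gamma(f)$,
\[
\beta_N(\underline{\delta}, f) = \E_0[\chi L] \geq e^{-N\gamma}\left(1 - \alpha - P_0[L < e^{-N\gamma}]\right).
\]
The last probability tends to zero by Lemma \ref{lem:null}. So the upper limit in (\ref{eqn:converse}) is at most $\gamma$, and we let $\gamma$ decrease to $\Gamma(f)$.

{\it Uniqueness:} Suppose that $f, \phi \in \mathcal{U}$ both satisfy the dominance condition. From (\ref{eqn:dom2}) and the identity $(1 + 2f + f\phi)(1 + 2\phi + f\phi) = (1 + f)^2(1 + \phi)^2 - (f - \phi)^2$, we get
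\[
0 \leq d(f, \phi) + d(\phi, f) = \av{\log\left(1 - \frac{(f - \phi)^2}{(1 + f)^2(1 + \phi)^2}\right)}.
\]
The integrand is negative where $f \neq \phi$ and zero elsewhere. Hence $f = \phi$ almost everywhere, and Theorem \ref{thm:main} is proved. $\Box$

\section{Concluding Remarks}
\label{sec:conclusion}

The theorem of Zhang and Poor needs only a lower bound on the determinant in (\ref{eqn:markov}), and Lemma \ref{lem:det} supplies one at every sample size. All of the asymptotic analysis then concerns the PSD to which the detector is matched. This is why no regularity is needed of the other PSDs, and why the bound is uniform over $\mathcal{U}$. Moreover, (\ref{eqn:final}) was derived without the dominance condition. For an arbitrary true PSD $\phi$, it guarantees the LRT matched to $\phi^\ast$ an exponent of at least $\Gamma(\phi^\ast) + d(\phi^\ast, \phi)/2$, and so it also limits the loss when dominance holds only approximately.

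\end{document}
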